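# Incentivized Communication for Federated Bandits with Arbitrary Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated bandit protocols for adversarial contexts decide when to communicate by monitoring a covariance matrix, which ties them to linear and closely related models. We show that this structure is unnecessary. For every finite model class $\mathcal F$ and every oblivious sequence of contexts and client arrivals, $\widetilde O(\log|\mathcal F|)$ expected uploads per client suffice to match the regret bound of the centralized Estimation-to-Decisions algorithm. With $K$ arms, this bound is $\widetilde O(\sqrt{KT\log|\mathcal F|})$.

When uploads have private costs $c_i$, we buy them through a mechanism that is truthful over the entire horizon. For any $\rho\in[N]$, it loses a factor $\widetilde O(\sqrt\rho)$ in regret and pays $\widetilde O(\rho^{-1}\log|\mathcal F|\sum_i\min\{c_i,c_{(\rho)}\})$, where $c_{(\rho)}$ is the $\rho$-th largest cost. For every cost profile, this trade-off is minimax optimal over two-armed classes up to logarithmic factors, even among protocols that know the costs. Finally, obliviousness cannot be dropped: adaptive contexts can force $\Omega(\sqrt{T/N})$ uploads from $N$ clients when $\log|\mathcal F|=O(\log T)$.

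## 1 Introduction

Federated bandit learning lets $N$ clients approach the regret of a single learner that holds all their data, while contacting a server only occasionally. Protocols for adversarial contexts have been developed one model at a time: linear (Wang et al., 2020; He et al., 2022), generalized linear (Li and Wang, 2022), and kernelized (Li et al., 2022). Wei et al. (2023) observed that self-interested clients must be compensated for uploading. For $d$-dimensional linear models, they obtained near-optimal regret with payment $\widetilde O(N^2d\max_i c_i)$.

Three questions remain. Which learning problems can be federated with few uploads? What is the least payment that buys a given regret? Can that payment be attained when costs are private?

Exploration is a basic obstacle to the first question. Consider a recommendation platform with many items, one of which may be much better than the current model predicts. The regret budget allows only a few trials of each item. If those trials are scattered over the clients, the pooled data identify the good item, but no client can tell that its own data are worth uploading. Polling the clients about every item costs a number of uploads polynomial in $T$.

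Our solution makes exploration deliberately uneven. For each $k=1,2,4,\dots$, a random fraction of about $1/k$ of the clients explores $k$ times as aggressively and reports $k$ times as often. Every value of $k$ then has about the same total cost, and for some value of $k$ the evidence is concentrated enough to be noticed in time. We obtain the following results.

- **Any class can be federated.** The centralized decision-estimation bound is attained with $\widetilde O(\log|\mathcal F|)$ uploads per client. There is no dependence on an eluder dimension or a context distribution (Theorems 3 and 5).
- **The minimax regret–payment trade-off is determined.** We prove a lower bound for every cost profile (Theorem 4), and a truthful mechanism matches it up to logarithmic factors (Theorem 5).
- **Oblivious and adaptive contexts are separated exponentially** in the required number of uploads (Theorem 6).

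These results concern regret, the number of uploads, and payment. The protocol enumerates $\mathcal F$, and we do not optimize computation or message length.

## 2 Related Work

**Federated Bandit Learning.** For linear models, Wang et al. (2020) use $\widetilde O(N^{1.5}d)$ uploads when clients act in parallel. He et al. (2022) and Fan et al. (2023) use $\widetilde O(N^2d)$ uploads under arbitrary arrivals, in a stricter model where the server cannot initiate contact. Yang et al. (2026) apply sketching to federated linear bandits. Lower bounds of order $Nd$ are known for bits (Amani et al., 2023) and for communications in linear MDPs (Min et al., 2023).

The closest work on general classes is FedIGW (Shi et al., 2024), which assumes that each client has a fixed context distribution. For a single learner, Kong et al. (2021) bound the number of policy updates through the eluder dimension, which can be of order $|\mathcal F|$. To our knowledge, no earlier protocol attains centralized regret for arbitrary classes and adversarial contexts with $\mathrm{poly}(N,\log|\mathcal F|,\log T)$ uploads.

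**Incentivized Federated Learning.** Wei et al. (2023) assume that costs are reported honestly. Wei et al. (2024) make each communication round truthful and leave long-term manipulation open. They also note that an indispensable client can demand an unbounded payment. We address both issues for costs that do not vary with time. Our payments are threshold prices (Myerson, 1981). Random prices for data were used by Roth and Schoenebeck (2012) and Abernethy et al. (2015). Barnea et al. (2026) study a different incentive problem, free-riding on exploration without money.

**Techniques.** We build on inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) and its generalization, Estimation-to-Decisions (E2D; Foster et al., 2021). We also use tempered posteriors (Zhang, 2006), mixture likelihood tests (Robbins, 1970), halving (Littlestone, 1988), and the metric median (see Hsu and Sabato, 2016). Sampling at geometric rates is standard in streaming algorithms (Indyk and Woodruff, 2005), and Hillel et al. (2013) divide exploration among agents. Theorem 4 uses the product structure of transcripts, as in Braverman et al. (2016). The new step is to tie a client's exploration rate to its reporting rate, and to bound its regret by the evidence it would have gathered at higher rates.

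## 3 Preliminaries

### 3.1 Federated Bandit Learning

There are $N$ clients, one server, and $T\ge\max\{N,2\}$ rounds. In round $t$, client $i_t$ sees a context $z_t$ and chooses an arm $a_t$ from a finite set determined by $z_t$. It then receives an observation that includes its reward. The sequence $(i_t,z_t)_{t\le T}$ is *oblivious*: it is arbitrary and unknown, but fixed in advance.

A model $f\in\mathcal F$ specifies the law $P_f(z,a)$ of the observation. Under each such law, the reward has mean $r_f(z,a)\in[0,1]$ and variance at most $1$. Observations are drawn from an unknown $f_\star\in\mathcal F$, and the regret is
$$R_T=\sum_{t=1}^T\Big(\max_a r_{f_\star}(z_t,a)-r_{f_\star}(z_t,a_t)\Big).$$
Taking arms to be policies and observations to be trajectories includes episodic reinforcement learning. We assume $2\le|\mathcal F|<\infty$ and set $\Gamma=\log(|\mathcal F|T)$. The notation $\widetilde O$ hides powers of $\log T$.

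The server sees $i_t$, but none of the client's data. As in Wei et al. (2023), it can contact any client between rounds. An *upload* is a message of any length from a client to the server. All parties share a clock and random bits.

Let $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance, and write $h_{f,g}=h(P_f(z,a),P_g(z,a))$. For a distribution $\nu$ on $\mathcal F$, the subscript $\nu$ denotes the mixture model. We omit $z$ and $a$ when they are clear. By Cauchy–Schwarz, any two models or mixtures satisfy
$$|r_f-r_g|\le\sqrt2\,h_{f,g}\Big(\int(y-\tfrac12)^2\big(\sqrt{dP_f}+\sqrt{dP_g}\big)^2\Big)^{1/2}\le4h_{f,g},\tag{1}$$
where $y$ is the reward.

**Definition 1 (Decision-Estimation Bound; Foster et al., 2021).** The class $\mathcal F$ has decision-estimation bound $K\ge1$ if, for every context, every $\nu$, and every $0<\gamma\le\bar\gamma:=\sqrt{KT/\Gamma}$, some distribution $p$ on the arms satisfies
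$$\max_a r_f-\mathbb E_p r_f\le K/\gamma+\gamma\,\mathbb E_p h^2_{f,\nu}\qquad\text{for all }f\in\mathcal F.$$

We fix such a $K$ throughout. Our benchmark is the regret bound $O(\sqrt{KT\Gamma})$ of centralized E2D. Slower rates are covered by letting $K$ depend on $T$. By Lemma 7, one can take $K=O(A)$ for any class with $A$ arms, and $K=O(d)$ for $d$-dimensional linear rewards.

Infinite classes of mean reward functions are handled by covering when rewards lie in $[0,1]$. Replace each reward $y$ by a Bernoulli$(y)$ bit, and let $\mathcal F$ be a $T^{-2}$-cover in the supremum norm. The resulting run is within total variation $1/T$ of a run under some $f\in\mathcal F$, so expected regret changes by $O(1)$.

### 3.2 Incentivized Federated Bandits

Client $i$ incurs a private cost $c_i\ge0$ for every upload, whatever its content. Downloads are free. Each client submits one bid before round 1 and then follows the protocol. As in Wei et al. (2024), only cost reports are strategic. A client's utility is its total payment minus its total upload cost. We write $M_T$ for the sum of all payments.

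**Definition 2 (Truthfulness and Individual Rationality).** A mechanism is *truthful* if bidding $c_i$ maximizes client $i$'s utility over the whole horizon. It is *individually rational* if that bid gives nonnegative utility. Both properties must hold for all bids of the other clients and every outcome of the randomness.

Order the costs as $c_{(1)}\ge\dots\ge c_{(N)}$. For $\rho\in[N]$, define
$$C_\rho=\sum_{i=1}^N\min\{c_i,c_{(\rho)}\}.$$

## 4 Methodology

We first give a learning protocol with an adjustable participation rate. We then show what any protocol must pay, and choose the rates from the bids so as to match this bound.

### 4.1 A General Framework: the Fed-E2D Algorithm

The protocol serves a *cohort* of at most $m$ clients, each active in at most $n$ of the cohort's rounds. Here $n$ is a power of two and $nm\le T$. Given a participation rate $x\in(0,1]$, set
$$\delta=T^{-6},\qquad J=\lceil21\Gamma\rceil,\qquad\gamma=\sqrt{Knmx/\Gamma}\le\bar\gamma.$$
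Let $b\ge1$ be the smallest power of two with $bJ\ge n$. Let $\mathcal L=\{1,2,4,\dots,b\}$ and $L=|\mathcal L|$. The server maintains a distribution $\mu$ on $\mathcal F$.

**Prediction.** A *predictor* $\hat f$ selects a model separately at each pair $(z,a)$. The *median* of $\mu$ is the predictor that selects a minimizer $g\in\mathcal F$ of
$$\mathrm{rad}(g)=\min\big\{u\ge0:\ \mu\{f:h_{f,g}\le u\}>1/2\big\}.$$

**Exploration.** For every predictor $\hat f$ and $0<\gamma'\le\bar\gamma$, Lemma 9 provides a distribution $p=p[z,\hat f,\gamma']$ such that, for all $f\in\mathcal F$,
$$\max_a r_{\hat f}-\mathbb E_p r_{\hat f}\le\frac{12K}{\gamma'},\qquad\max_a r_f-\max_a r_{\hat f}\le\frac{12K}{\gamma'}+\gamma'\,\mathbb E_p h^2_{f,\hat f}.\tag{2}$$
A smaller $\gamma'$ permits more exploration. The sampling rule of level $k\in\mathcal L$ is
$$q^k[z,\hat f]=\frac1L\sum_{j\in\mathcal L}p\big[z,\hat f,\gamma/\min\{j,k\}\big].$$

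**Communication Trigger.** For a set $S$ of rounds, let $\Lambda_S(f)$ be the square root of the likelihood of their observations under $f$. Define the rejected models by
$$B_S=\Big\{f:\ \Lambda_S(f)<\delta\sum_g\mu(g)\Lambda_S(g)\Big\}.$$
The test on $S$ *fires* if $\mu(B_S)\ge1/4$. Clients upload functions $\Lambda_S$.

---

**Algorithm 1: Fed-E2D for one cohort**

Start with $\mu$ uniform, and repeat the following *epoch*.

1. The server sends $\mu$ to the current members, and to later members when they join. Let $\hat f$ be its median. Each member divides its upcoming rounds into consecutive *shifts* of $b$ rounds.
2. Each new shift receives an independent *mark*, consisting of a level and an audit bit. The level is $k\in\mathcal L$ with probability $x/(2k)$, and $0$ otherwise. Independently, the shift is *audited* with probability $x$.
3. A shift of level $k\ge1$ is a *reporter*. It draws arms from $q^k[z_t,\hat f]$ and makes a scheduled upload after every $b/k$ rounds. After each round it tests its own rounds so far, and it uploads immediately if the test fires.
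4. A shift of level $0$ draws arms from $q^1[z_t,\hat f]$ and runs the same test, but does not upload. Once its test has fired, it replaces $\hat f$ in each remaining round by the median of its local posterior. This posterior is proportional to $\mu\Lambda_S$, where $S$ is the set of its earlier rounds.
5. After each scheduled upload, the server tests the set of all rounds uploaded on schedule in this epoch.
6. When a test in step 3 or 5 fires, say on $S$, the epoch and all running shifts end. The server collects the outstanding data of the epoch's reporters and audited shifts. With $\mathrm{Col}$ the set of all their rounds, it replaces $\mu$ by the distribution proportional to
$$\mu(f)\,\Lambda_{\mathrm{Col}}(f)\,\mathbf 1\{f\notin B_S\}.$$

If $J$ epochs end in this way, the cohort stops communicating and plays arbitrarily. Whenever a normalizing constant vanishes, the distribution is left unchanged.

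---

The audits account for evidence that a level-$0$ shift finds and keeps to itself.

**Theorem 3 (Cohort Regret).** The expected regret of Algorithm 1 on its cohort is
$$O\Big(\sqrt{K\Gamma nm/x}\,\log^4T\Big).$$
In every execution, each member starts at most $2J$ shifts, and the number of uploads for a shift is at most its level plus its audit bit.

The proof is in Appendix B.

### 4.2 A Lower Bound on Payment

Theorem 3 suggests that dividing the uploads by $\rho$ multiplies the regret by $\sqrt\rho$. One might hope to do better by uploading only surprising data, or by letting silence carry information. The next theorem rules this out.

**Theorem 4 (Necessary Payment).** There is an absolute constant $c>0$ with the following property. Let $N\ge2$, $\rho\in[N]$, $d\ge1$ and $T\ge dN$, and fix any costs. There are a class of $2^d$ two-armed Bernoulli models and an oblivious sequence such that every protocol, on some model, has either
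$$\mathbb ER_T\ge c\sqrt{\frac{\rho\,dT}{\log N}}\qquad\text{or}\qquad\mathbb E[\text{total upload cost}]\ge\frac{c\,d\,C_\rho}{\rho\log N}.$$
This holds even if the protocol knows the costs and the sequence.

The proof is in Appendix C. Under individual rationality, $M_T$ is at least the total upload cost.

### 4.3 Payment-optimal Incentive Mechanism

A bid affects what the server learns, and therefore which uploads it requests later. To preserve truthfulness, we buy uploads in *lots* whose sizes and prices are fixed independently of the learning process.

---

**Algorithm 2: Incentive mechanism with parameter $\rho\in[N]$**

1. Let $\mathrm{rk}_i\in\{0,\dots,N-1\}$ be the number of clients that bid more than client $i$, with ties broken by index. Call the client's own rounds $2^s,\dots,2^{s+1}-1$ its *segment* $s$.
2. A client with $\mathrm{rk}_i<\rho$ never uploads, and we set $x_{i,s}=0$. In segment $s$ it plays $p[z_t,\hat f_t,\sqrt{K2^s/\Gamma}]$. Here $\hat f_t$ is the median of its local posterior, started from the uniform distribution at the beginning of the segment.
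3. The segments $s$ of the other clients with $\lfloor\log_2\mathrm{rk}_i\rfloor=v$ form one cohort. It runs its own copy of Algorithm 1 with
$$n=2^s,\qquad m=\min\{2^v,T/2^s\},\qquad x=x_{i,s}:=\frac{nm}{\rho T}.$$
4. When a client enters a segment, draw $2J$ independent triples $(\kappa,\xi,\xi')$ with independent coordinates. Here $\kappa=k$ with probability $1/(2k)$ for each $k\in\mathcal L$, and $\kappa=0$ otherwise. Both $\xi$ and $\xi'$ are uniform on $(0,1]$. Successive shifts use successive triples, with level $\kappa\mathbf 1\{\xi\le x_{i,s}\}$ and audit bit $\mathbf 1\{\xi'\le x_{i,s}\}$.
5. Each triple defines a lot of $\kappa$ uploads with threshold $\xi$, and a lot of one upload with threshold $\xi'$. The client *wins* a lot if $x_{i,s}$ is at least its threshold. The lot's price per upload is the supremum of the bids that would win it, or $0$ if there are none.
6. A client is paid for every lot it wins and delivers every upload in those lots. Uploads that Algorithm 1 does not use are made after round $T$, repeating data if necessary.

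---

The last rule makes a client's cost independent of the learning process. All bounds below count these extra uploads.

**Theorem 5 (Main Result).** Algorithm 2 is truthful and individually rational. Under truthful bids, for every $f_\star\in\mathcal F$ and every oblivious sequence, the payment satisfies
$$\mathbb EM_T=O\Big(\frac{\Gamma\,C_\rho\log T}{\rho}\Big).$$
The expected number of uploads is $O(N\Gamma\log T/\rho)$ in total and $O(\Gamma\log^2T/\rho)$ for each client. Each client downloads $O(\Gamma\log T)$ model updates. The regret satisfies
$$\mathbb ER_T=O\big(\sqrt{\rho KT\Gamma}\,\log^6T\big).$$

The proof is in Appendix D. We note three consequences.

- With $\rho=1$ and $A$ arms, the regret is $\widetilde O(\sqrt{AT\log|\mathcal F|})$. Up to logarithmic factors, this is optimal even for a centralized learner (Agarwal et al., 2012).
- On the classes of Theorem 4, $K=O(1)$ and $\Gamma=O(d+\log T)$. The two theorems therefore match up to logarithmic factors in both regret and payment. In this minimax sense, private costs are no more expensive than public ones. For $\rho\ge2$, the payment bound does not involve the largest cost.
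- For linear models with bounded rewards and oblivious arm sets, $\rho=1$ gives regret $\widetilde O(d\sqrt T)$ and payment $\widetilde O(d\sum_ic_i)$. Up to logarithmic factors, this improves the payment bound of Wei et al. (2023) by a factor of at least $N$.

Optimality here is in the worst case over two-armed classes. Particular classes, or classes with large $K$, may need fewer uploads.

### 4.4 Adaptive Contexts

An environment that reacts to a client's actions can prevent that client from concentrating evidence. No protocol can overcome this.

**Theorem 6 (Adaptive Contexts).** Let $D=\lfloor\sqrt{T/N}\rfloor$. There are a class of $D+1$ two-armed models and an adaptive context rule such that every protocol, on some model, makes at least $D/6$ expected uploads or has expected regret at least $ND/24\ge\sqrt{NT}/48$. Arrivals are round-robin, and a client's context depends only on the time and on its own past arms.

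The proof is in Appendix E. For the same class with oblivious contexts, Theorem 5 gives regret $\widetilde O(\sqrt T)$ with $\widetilde O(N)$ uploads.

## 5 Conclusion

With oblivious contexts, every finite model class can be learned at the centralized E2D rate with $\widetilde O(\log|\mathcal F|)$ uploads per client. Those uploads can be bought truthfully, at a price that is minimax optimal up to logarithmic factors already for two arms. It remains open to obtain these guarantees with an oracle-efficient protocol, and to handle clients whose utility also includes their own bandit rewards.

## Appendix A. Technical Lemmas

The first lemma is the log-determinant argument of Foster et al. (2020).

**Lemma 7 (Low Rank).** Suppose that, for each $z$, the functions $r_f(z,\cdot)$, $f\in\mathcal F$, span a space of dimension at most $d$. Then Definition 1 holds with $K=8(d+1)$.

*Proof.* Let $\phi(a)$ list the values at $a$ of a basis of this space, and let $V_p=\mathbb E_p\phi\phi^\top$. With $\eta=8/\gamma$, choose $p$ to maximize $\mathbb E_pr_\nu+\eta\log\det V_p$. First-order optimality gives, for every $a$,
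$$r_\nu(a)+\eta\|\phi(a)\|^2_{V_p^{-1}}\le\mathbb E_pr_\nu+\eta d.$$
Put $w=\mathbb E_p(r_f-r_\nu)^2$. Cauchy–Schwarz and AM–GM give
$$r_f(a)-r_\nu(a)\le\eta\|\phi(a)\|^2_{V_p^{-1}}+\frac{w}{4\eta},\qquad\mathbb E_p(r_\nu-r_f)\le\eta+\frac{w}{4\eta}.$$
Add the three inequalities, and use $w\le16\,\mathbb E_ph^2_{f,\nu}$ from (1). ∎

**Lemma 8 (Median).** If $\hat f$ is the median of $\mu$ and $\mu(A)\ge3/4$, then at every $(z,a)$,
$$h^2_{\hat f,f_\star}\le16\,\mathbb E_{f\sim\mu(\cdot\mid A)}h^2_{f,f_\star}.$$

*Proof.* The balls defining $\mathrm{rad}(\hat f)$ and $\mathrm{rad}(f_\star)$ each have mass above $1/2$, so they intersect. Hence $h_{\hat f,f_\star}\le2\,\mathrm{rad}(f_\star)$. The set $\{f:h_{f,f_\star}\ge\mathrm{rad}(f_\star)\}$ has mass at least $1/2$, so its intersection with $A$ has mass at least $1/4$. The expectation is therefore at least $\mathrm{rad}(f_\star)^2/4$. ∎

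**Lemma 9 (Exploration).** For every context, every predictor $\hat f$, and every $0<\gamma'\le\bar\gamma$, some $p$ satisfies (2).

*Proof.* Consider the finite zero-sum game in which the minimizer picks $p$, the maximizer picks $f\in\mathcal F\cup\{\hat f\}$, and the payoff is
$$\max_ar_f-\mathbb E_pr_{\hat f}-\gamma'\,\mathbb E_ph^2_{f,\hat f}.$$
Both parts of (2) follow if the value is at most $12K/\gamma'$. By the minimax theorem, it suffices to answer each mixed strategy of the maximizer. Such a strategy picks $\hat f$ with probability $1-\alpha$ and otherwise draws $f\sim\nu$.

Let $\hat a$ maximize $r_{\hat f}$. If $\alpha=0$, playing $\hat a$ gives payoff $0$. Otherwise, let $q$ be given by Definition 1 for $\nu$ and the parameter $\eta=\alpha\gamma'/4$. Put $w=\mathbb E_{f\sim\nu}\mathbb E_qh^2_{f,\hat f}$. Since $h^2$ is convex and $h$ is a Hilbert-space distance,
$$\mathbb E_{f\sim\nu}h^2_{f,\nu}\le\mathbb E_{f,f'\sim\nu}h^2_{f,f'}\le2\,\mathbb E_{f\sim\nu}h^2_{f,\hat f}.$$
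Together with (1), this yields
$$X:=\mathbb E_{f\sim\nu}\max_ar_f-\mathbb E_qr_{\hat f}\le\frac K\eta+2\eta w+4\sqrt w\le\frac{K+2}\eta+4\eta w.$$
Play $\hat a$ with probability $1-\alpha$ and draw from $q$ otherwise. The terms $(1-\alpha)r_{\hat f}(\hat a)$ cancel, so the expected payoff is at most
$$\alpha X-\gamma'\alpha^2w\le4(K+2)/\gamma'\le12K/\gamma'.\qquad∎$$

The next lemma bounds the regret of a client at one level by the prediction error it would encounter at any higher level.

**Lemma 10 (Charging).** For every predictor $\hat f$ and all levels $j\le k$ in $\mathcal L$,
$$\max_ar_{f_\star}-\mathbb E_{q^j}r_{f_\star}\le\frac{28Kk}\gamma+\frac{2L\gamma}k\,\mathbb E_{q^k}h^2_{\hat f,f_\star}.$$

*Proof.* Let $w$ denote the last expectation. Every $p[z,\hat f,\gamma/i]$ with $i\in\mathcal L$ and $i\le k$ has weight at least $1/L$ in $q^k$. Thus $p[z,\hat f,\gamma/k]\le Lq^k$ and $q^j\le Lq^k$. By (2) and (1),
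$$\max_ar_{f_\star}-\max_ar_{\hat f}\le\frac{12Kk}\gamma+\frac{L\gamma w}k,\qquad\max_ar_{\hat f}-\mathbb E_{q^j}r_{\hat f}\le\frac{12Kk}\gamma,$$
$$\mathbb E_{q^j}(r_{\hat f}-r_{f_\star})\le4\sqrt{Lw}\le\frac{4k}\gamma+\frac{L\gamma w}k.$$
Add these three bounds. ∎

**Lemma 11 (Sampling).** Give each shift $\sigma$ a weight $w_\sigma\in[0,1]$, with the weights independent of the levels $k_\sigma$. For each $k\in\mathcal L$, with probability at least $1-\delta$,
$$\sum_\sigma w_\sigma\le\frac{4k}x\Big(\sum_{\sigma:k_\sigma=k}w_\sigma+\log\frac1\delta\Big).$$

*Proof.* Condition on the weights. Since $1-e^{-w}\ge w/2$ on $[0,1]$,
$$\mathbb E\exp(-w_\sigma\mathbf 1\{k_\sigma=k\})\le\exp\big(-xw_\sigma/(4k)\big).$$
Multiply over $\sigma$ and apply Markov's inequality. ∎

## Appendix B. Proof of Theorem 3

Write $\ell=\log(1/\delta)=6\log T$, so that $L\le\ell$. In this appendix, time counts only the cohort's rounds.

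**Communication Cost.** A member has at most $n/b\le J$ complete shifts and at most one incomplete shift per epoch. It therefore starts at most $\min\{2J,n\}$ shifts. The choice of $b$ gives
$$b\min\{2J,n\}\le4n.\tag{3}$$
A complete reporter of level $k$ uploads $k$ times. An incomplete one makes at most $k-1$ scheduled uploads and one final upload. A level-$0$ shift uploads only if audited, and then at most once. This proves the second assertion of the theorem.

**The Good Event.** Fix an epoch and condition on everything before it, revealing each mark only when its shift starts. Then $\mu$ and $\hat f$ are fixed. Because the sequence is oblivious, the division of all remaining rounds into shifts is also fixed.

Consider the process in which this epoch never ends and reporters ignore their tests. Given the marks, its shifts evolve independently. We realize this process as follows. Independently of the marks, give each shift a *tape* containing the arms and observations it would produce by using $q^1[\cdot,\hat f]$ throughout. A level-$1$ shift follows its tape. A level-$0$ shift follows its tape until its test fires. All other rounds use fresh randomness. The real epoch is this process stopped at its final round $\tau$.

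Let $n_\sigma(t)$ be the number of rounds of shift $\sigma$ played by time $t$. Let $n^k_\sigma(t)$ be this number rounded down to a multiple of $b/k$. Define three sets of rounds:

- $\sigma(t)$ consists of the first $n_\sigma(t)$ rounds of $\sigma$.
- $\mathrm{Rep}(t)$ consists of the first $n_\sigma^{k_\sigma}(t)$ rounds of every reporter $\sigma$.
- $\mathrm{Col}(t)$ is the union of $\sigma(t)$ over all reporters and audited shifts.

Let $\mathcal S$ contain all these sets and $\emptyset$. It has at most $4T$ members. Given the marks, each member is a fixed union of prefixes of shifts.

Let $q_t$ and $\hat f_t$ be the sampling rule and predictor used in round $t$. Let $\mu_t$ be the local posterior formed from $\mu$ and the earlier rounds of the same shift. Put
$$\bar\Lambda_S(f)=\frac{\Lambda_S(f)}{\Lambda_S(f_\star)},\qquad W_S=\sum_f\mu(f)\bar\Lambda_S(f),$$
$$d_t(f)=\mathbb E_{q_t}h^2_{f,f_\star},\qquad\mathrm{Err}(S)=\sum_{t\in S}d_t(\hat f_t).$$

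We also need the errors a shift would encounter at other levels. Let $E^k_\sigma(t)$ be the sum of $\mathbb E_{q^k[z,\hat f]}h^2_{\hat f,f_\star}$ over the contexts $z$ of the first $n_\sigma(t)$ rounds of $\sigma$. Let $\check E^k_\sigma(t)$ be the same sum over its first $n^k_\sigma(t)$ rounds. Under our conditioning, both quantities are deterministic.

**Lemma 12 (Concentration).** With conditional probability at least $1-24T^3\delta$, all of the following hold.

(a) $W_{S'}\le W_S/\delta$ whenever $S\subseteq S'$ are in $\mathcal S$.

(b) $\sum_f\mu(f)\bar\Lambda_S(f)\exp\big(\sum_{t\in S}d_t(f)\big)\le1/\delta$ for every $S\in\mathcal S$.

(c) $\sum_{t\in S}\mathbb E_{f\sim\mu_t}d_t(f)\le-\log W_S+\ell$ for every prefix $S$ of a shift.

(d) For all $t$, all $k\in\mathcal L$ and all $\lambda\in[T]$, the inequality of Lemma 11 holds for the weights $\min\{1,\check E^k_\sigma(t)/\lambda\}$ and for the weights $\mathbf 1\{E^k_\sigma(t)>\lambda\}$. For $k=1$, it also holds for the weights $\mathbf 1\{\text{the test on the tape of }\sigma\text{ fires by time }t\}$.

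*Proof.* For (a)–(c), condition on the marks. Given the earlier rounds of its shift, the factor that round $t$ contributes to $\bar\Lambda(f)$ has mean $1-d_t(f)\le e^{-d_t(f)}$.

Since the shifts are independent, $\mathbb E[W_{S'}\mid\text{data in }S]\le W_S$, and the left side of (b) has mean at most $1$. Within a shift, adding round $t$ multiplies $W_S$ by a factor of conditional mean $1-\mathbb E_{f\sim\mu_t}d_t(f)$. Hence $W_S\exp(\sum_{t\in S}\mathbb E_{f\sim\mu_t}d_t(f))$ has mean at most $1$.

By Markov's inequality, each inequality in (a)–(c) fails with probability at most $\delta$. The weights in (d) are independent of the marks, so Lemma 11 gives the same bound there. There are at most $16T^2+4T+T+3T^3\le24T^3$ inequalities. ∎

For epoch $e$, define
$$g_e=-\log W_{\mathrm{Col}(\tau)},\qquad H_e=16(g_e+4\ell),\qquad Z_e=\sum_f\mu(f)\bar\Lambda_{\mathrm{Col}(\tau)}(f)^2.$$
Given the marks, $\bar\Lambda_{\mathrm{Col}(t)}(f)^2$ is a likelihood-ratio supermartingale and $\tau$ is a stopping time. So $Z_e$ has mean at most $1$ given the earlier epochs. By Ville's inequality, all products $Z_1\cdots Z_e$ are at most $1/\delta$ with probability at least $1-\delta$.

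Let $\mathcal G$ be the event that this bound holds and that Lemma 12 holds in every epoch. There are at most $T$ epochs, so $\Pr(\mathcal G^c)\le25T^{-2}$.

**Lemma 13 (Communication Frequency Bound).** On $\mathcal G$, fewer than $J$ epochs are ended by a test, each $H_e\ge1$, and $\sum_eH_e=O(\Gamma\ell)$.

*Proof.* Part (a) with the empty set gives $W_S\le1/\delta$ for every $S\in\mathcal S$. Hence $f_\star\notin B_S$. It also gives $g_e\ge-\ell$, so $H_e\ge1$.

Suppose a test on $S$ ends epoch $e$. The update divides $\mu(f_\star)$ by
$$\sum_{f\notin B_S}\mu(f)\bar\Lambda_{\mathrm{Col}(\tau)}(f)\le\min\Big\{e^{-g_e},\ \sqrt{3Z_e/4}\Big\},$$
where the second bound follows from Cauchy–Schwarz and $\mu(B_S)\ge1/4$. If the last epoch ends without a test firing, imagine an update with no rejected models. The first bound still applies to that update.

The mass of $f_\star$ starts at $1/|\mathcal F|$ and never exceeds $1$. The first bound therefore gives $\sum_eg_e\le\log|\mathcal F|$. By the second, the number of epochs ended by a test is at most
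$$\frac{2\log|\mathcal F|+\ell}{\log(4/3)}<21\Gamma\le J.$$
Consequently $\sum_eH_e\le16(\log|\mathcal F|+4J\ell)$. ∎

**Regret Within an Epoch.** Fix an epoch and write $H=H_e$. From now on, $n_\sigma$, $n^k_\sigma$, $E^k_\sigma$ and $\check E^k_\sigma$ are evaluated at time $\tau-1$. For a level-$0$ shift, define
$$u_\sigma=\min\Big\{T,\ \max_S(-\log W_S)\Big\}\ge0,$$
where $S$ ranges over the prefixes of $\sigma(\tau-1)$, including $\emptyset$.

**Lemma 14 (Prediction Error).** On $\mathcal G$, we have $\mathrm{Err}(\mathrm{Rep}(\tau-1))\le H$, and $\mathrm{Err}(\sigma(\tau-1))\le H$ for every reporter $\sigma$. Every level-$0$ shift satisfies $\mathrm{Err}(\sigma(\tau-1))\le32(u_\sigma+3\ell)$.

*Proof.* Let $S\in\mathcal S$ consist of rounds played with $\hat f$, and suppose its test does not fire. The set $A=\mathcal F\setminus B_S$ has mass above $3/4$, and $\bar\Lambda_S\ge\delta W_S$ on $A$. Part (b) and Jensen's inequality give
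$$\mathbb E_{f\sim\mu(\cdot\mid A)}\sum_{t\in S}d_t(f)\le\log\frac4{3\delta^2W_S}.$$
Lemma 8 then yields
$$\mathrm{Err}(S)\le16(-\log W_S+3\ell).\tag{4}$$

By time $\tau-1$, neither the server's test nor any reporter's test has fired. The corresponding sets lie in $\mathrm{Col}(\tau)$, so (a) gives $-\log W_S\le g_e+\ell$. This proves the first two claims.

For a level-$0$ shift, the claim is trivial if $u_\sigma=T$, because $\mathrm{Err}\le T$. Otherwise, (4) bounds the error before the firing round, or the whole error if there is no firing, by $16(u_\sigma+3\ell)$. The firing round contributes at most $1$. The later rounds contribute at most $16(u_\sigma+\ell)$, by Lemma 8 applied to $\mu_t$ with $A=\mathcal F$, and part (c). ∎

Let $U_e$ be the sum of the $\lfloor8\ell/x\rfloor$ largest values $u_\sigma$ in the epoch, or of all of them if there are fewer. Put $j_\sigma=\max\{k_\sigma,1\}$.

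**Lemma 15 (Epoch Regret Bound).** On $\mathcal G$, the sum of $\max_ar_{f_\star}-\mathbb E_{q_t}r_{f_\star}$ over the rounds of epoch $e$ is at most
$$1+\frac{28Kb}\gamma\sum_\sigma(j_\sigma+2L)+\frac{64L^2\ell\gamma H_e}x+64L\gamma\Big(U_e+\frac{24\ell^2}x\Big),$$
where $\sigma$ ranges over the shifts started in the epoch.

*Proof.* Round $\tau$ contributes at most $1$. Let $\lambda=\min\{\lceil H\rceil,T\}\le2H$. Since errors never exceed $T$, the first two bounds of Lemma 14 hold with $\lambda$ in place of $H$.

Call a shift *$k$-heavy* if $E^k_\sigma>\lambda$. By Lemma 14, no reporter is heavy at its own level, and $\sum_{\sigma:k_\sigma=k}\check E^k_\sigma\le\lambda$. Part (d) therefore gives, for every $k\in\mathcal L$,
$$\sum_\sigma\min\{\lambda,\check E^k_\sigma\}\le\frac{8k\ell\lambda}x,\qquad\#\{k\text{-heavy shifts}\}\le\frac{4k\ell}x.\tag{5}$$
No level-$1$ shift has fired by time $\tau-1$. By the last assertion of (d), at most $4\ell/x$ level-$0$ shifts have fired by then.

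*Exceptional shifts.* Call a level-$0$ shift exceptional if it has fired by time $\tau-1$ or is $1$-heavy. There are at most $8\ell/x$ such shifts. Apply Lemma 10 to each of their rounds, with $j=k=1$ and predictor $\hat f_t$. Its first term contributes at most $28Kb/\gamma$ per shift. By Lemma 14, its second term contributes at most $64L\gamma(U_e+24\ell^2/x)$ in total.

*Other shifts.* Every other shift plays $q^{j_\sigma}[\cdot,\hat f]$ up to time $\tau-1$ and is not $j_\sigma$-heavy. Let $\bar k_\sigma\ge j_\sigma$ be the largest level such that $\sigma$ is not heavy at any level in $[j_\sigma,\bar k_\sigma]$.

For $s\le n_\sigma$, *charge* the $s$-th round of $\sigma$ to the smallest level $k\in[j_\sigma,\bar k_\sigma]$ with $s\le n^k_\sigma$. If no such level exists, call the round *leftover* and charge it to $\bar k_\sigma$. Since $n^b_\sigma=n_\sigma$, a shift with leftover rounds has $\bar k_\sigma<b$. Such a shift is therefore $2\bar k_\sigma$-heavy.

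Apply Lemma 10 to each round, with $j=j_\sigma$ and with $k$ equal to its charged level. We sum its two terms separately.

For the first term, a round charged to $k>j_\sigma$ has $s>n_\sigma^{k/2}$. A shift has at most $2b/k$ such rounds. The charged levels in a shift thus sum to at most $b(j_\sigma+2L)$.

For the second term, fix $k$ and sum the level-$k$ errors of the rounds charged to $k$. None of their shifts is $k$-heavy.

- The rounds that are not leftover contribute at most $\check E^k_\sigma=\min\{\lambda,\check E^k_\sigma\}$ per shift. By (5), their total is at most $8k\ell\lambda/x$.
- Leftover rounds contribute at most $\lambda$ per shift and occur only in $2k$-heavy shifts. By (5), their total is also at most $8k\ell\lambda/x$.

Multiplying by $2L\gamma/k$ and summing over the $L$ levels gives $32L^2\ell\gamma\lambda/x\le64L^2\ell\gamma H/x$. ∎

**Audits.** It remains to bound $U_e$. Let $Y_e$ be the largest $u_\sigma$ among the audited level-$0$ shifts of epoch $e$, or $0$ if there are none. The epoch's audit bits are independent of $\tau$ and of the values $u_\sigma$, because they are used only after the epoch ends.

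Let $Q(y)=\#\{\sigma:u_\sigma>y\}$. Conditionally on the values $u_\sigma$, for $y\ge0$,
$$\Pr(Y_e>y)=1-(1-x)^{Q(y)}\ge\tfrac12\min\{1,xQ(y)\}\ge\frac x{16\ell}\min\Big\{\frac{8\ell}x,Q(y)\Big\}.$$
Integrating over $y$ gives $\mathbb EU_e\le(16\ell/x)\,\mathbb EY_e$, where both variables are $0$ for epochs that do not occur. This step does not condition on $\mathcal G$.

On $\mathcal G$, part (a) gives $Y_e\le g_e+\ell\le H_e$, because audited prefixes lie in $\mathrm{Col}(\tau)$. Off $\mathcal G$, we have $\sum_eY_e\le T^2$. Lemma 13 now gives
$$\mathbb E\sum_eU_e\le\frac{16\ell}x\big(O(\Gamma\ell)+25\big)=O(\Gamma\ell^2/x).\tag{6}$$

**Regret.** Sum Lemma 15 over the epochs. There are at most $\min\{J,nm\}\le\sqrt{Jnm}$ of them.

Bound the sum over shifts by the sum over the first $\min\{2J,n\}$ marks of each member, whether used or not. Each mark has $\mathbb Ej_\sigma\le1+L/2$. By (3), this term has expectation $O(KnmL/\gamma)$.

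By Lemma 13 and (6), the remaining terms have expectation $O(\gamma\Gamma\ell^4/x)$. The event $\mathcal G^c$ contributes $O(1)$. The expected regret is therefore
$$O\Big(\sqrt{\Gamma nm}+\frac{Knm\,\ell}\gamma+\frac{\gamma\Gamma\ell^4}x\Big)=O\Big(\ell^4\sqrt{K\Gamma nm/x}\Big).\qquad∎$$

## Appendix C. Proof of Theorem 4

**Construction.** Choose $m\in\{\rho,\dots,N\}$ to maximize $mc_{(m)}$. Then
$$C_\rho=\rho c_{(\rho)}+\sum_{i>\rho}c_{(i)}\le(1+\log N)\,mc_{(m)}.\tag{7}$$
Set
$$n=\Big\lfloor\frac T{dm}\Big\rfloor\ge\frac T{2dm},\qquad\beta=\frac16\sqrt{\frac\rho m},\qquad\varepsilon=\frac\beta{10\sqrt{n\log(200N)}}.$$
Models are indexed by $\theta\in\{\pm1\}^d$. In context $j\in[d]$, the two arms have means $\frac12+\varepsilon\theta_j$ and $\frac12-\varepsilon\theta_j$. In phase $j$, the $m$ most expensive clients take turns, each seeing context $j$ exactly $n$ times. Any remaining rounds use a context in which both means are $\frac12$. Draw $\theta$ uniformly.

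Fix a phase $j$, and let $V$ be the number of these $m$ clients that upload during it.

**Lemma 16 (One Phase).** If $\mathbb EV\le m/(4\rho)$, the expected regret of the phase is at least $2\varepsilon mn/5$.

*Proof.* Give client $i$ a vector $X_i$ of $n$ independent Bernoulli$(\frac12+\varepsilon\theta_j)$ bits. In its $s$-th round, arm 1 returns $X_{i,s}$ and arm 2 returns $1-X_{i,s}$.

*Truncation.* The log-likelihood ratio of $X_i$ between the two signs is
$$\log\frac{1+2\varepsilon}{1-2\varepsilon}\cdot\sum_s(2X_{i,s}-1).$$
The first factor is at most $5\varepsilon$. By Hoeffding's inequality, with probability at least $1-1/(100N)$, the ratio has absolute value at most
$$5\varepsilon\Big(2\varepsilon n+\sqrt{2n\log(200N)}\Big)\le\beta.$$
Let $Q_\pm$ be the law of $(X_i)_i$ under $\theta_j=\pm1$, conditioned on all $m$ log-likelihood ratios lying in $[-\beta,\beta]$. These are product measures. By symmetry, each client's conditioning event has the same probability under both signs. Hence each client's likelihood ratio between $Q_+$ and $Q_-$ lies in $[e^{-\beta},e^\beta]$.

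The true laws dominate $0.99\,Q_\pm$. In particular, $\mathbb E_{Q_+}V\le2\,\mathbb EV/0.99\le m/\rho$.

*Information.* Let $\omega$ consist of the other coordinates of $\theta$, the data of earlier phases, and all of the protocol's random bits. It is independent of $\theta_j$ and $(X_i)_i$.

Fix $\omega$ and a client $i_0$. Let $\Pi$ contain all messages of the phase with their times, the vector $X_{i_0}$, and the vector $X_i$ of every client that uploads. Each client's behavior depends only on its own data and the messages it receives. The inputs that produce a given $\Pi$ therefore form a product set $\prod_iA_i(\Pi)$, and
$$\mathrm{KL}(Q_+^\Pi\,\|\,Q_-^\Pi)=\sum_i\mathbb E_{Q_+}\log\frac{Q_+(X_i\in A_i)}{Q_-(X_i\in A_i)}.$$

Fix $i\ne i_0$ and the data of all other clients. All values of $X_i$ for which client $i$ stays silent give the same $\Pi$. The sets $A_i$ thus partition the values of $X_i$ into one silent cell and singletons. Let $q$ be the $Q_+$-probability of the singletons, which is the conditional probability that $i$ uploads.

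With $\varphi(y)=y-1-\log y$, the conditional contribution of client $i$ is
$$\sum_AQ_+(A)\,\varphi\big(Q_-(A)/Q_+(A)\big).$$
Each value of $\varphi$ here is at most $\beta^2$. So the singletons contribute at most $q\beta^2$, and so does the silent cell if $q\ge\frac12$.

If $q<\frac12$, the ratio on the silent cell is within $2\beta q/(1-q)\le4\beta q\le\frac12$ of $1$. Since $\varphi(1+y)\le y^2$ for $|y|\le\frac12$, this cell contributes at most $16\beta^2q^2\le8\beta^2q$.

In both cases, client $i$ contributes at most $9\beta^2q$. Client $i_0$ contributes at most $\beta^2$. Averaging over $\omega$, the divergence between the two laws of $(\omega,\Pi)$ is at most
$$9\beta^2(\mathbb E_{Q_+}V+1)\le18\beta^2m/\rho=\tfrac12.$$

*Regret.* By Pinsker's inequality, these two laws are within total variation $\frac12$. Every arm chosen by $i_0$ in the phase is a function of $(\omega,\Pi)$. It is therefore wrong with probability at least $\frac14$ under the equal mixture of $Q_\pm$, and at least $\frac15$ under the true law. Each wrong arm costs $2\varepsilon$. Sum over all clients and their rounds. ∎

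If at least half of the phases have $\mathbb EV>m/(4\rho)$, then by (7) the expected upload cost is at least
$$\frac{d\,mc_{(m)}}{8\rho}\ge\frac{d\,C_\rho}{8\rho(1+\log N)}.$$
Otherwise, Lemma 16 gives expected regret at least
$$\frac{d\,\varepsilon mn}5\ge\frac1{300}\sqrt{\frac{\rho\,dT}{2\log(200N)}}.$$
In either case, some $\theta$ attains at least the average. ∎

## Appendix D. Proof of Theorem 5

**Truthfulness and Individual Rationality.** Fix the other bids and the random triples. The segments that client $i$ reaches depend only on the arrival sequence, and $\mathcal L$ depends only on the segment. Hence the client's lots, their sizes and their thresholds do not depend on its bid.

Write $x_{i,s}(y)$ for the client's rate when it bids $y$. This function is nonincreasing, and it vanishes when $y$ exceeds all other bids. Each lot therefore has a finite price $\pi$ that does not depend on $y$. The client wins the lot if $y<\pi$ and loses it if $y>\pi$.

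By step 6, whatever happens during learning, the client's utility is exactly
$$\sum_{\text{lots won}}(\text{size of the lot})\cdot(\pi-c_i).$$
Bidding $c_i$ wins every lot with $\pi>c_i$ and no lot with $\pi<c_i$. It therefore maximizes this sum and makes it nonnegative. By Theorem 3, the lots won cover all uploads requested by Algorithm 1.

**Monetary Incentive Cost.** A lot's threshold is uniform, so $\Pr(\pi>y)\le x_{i,s}(y)$. For $y$ different from all costs, client $i$ would have rank at most $\#\{j:c_j>y\}$. This count is below $\rho$ when $y>c_{(\rho)}$. Since $x_{i,s}\le2^s\,\mathrm{rk}_i/(\rho T)$,
$$\mathbb E\pi\le\frac{2^s}{\rho T}\int_0^{c_{(\rho)}}\#\{j:c_j>y\}\,dy=\frac{2^sC_\rho}{\rho T}.$$
Lot sizes are independent of thresholds. Their expected total in one segment is $2J(L/2+1)=O(\Gamma\log T)$.

If client $i$ has $T_i$ rounds, the segments it reaches satisfy $\sum_s2^s\le2T_i$. Since $\sum_iT_i=T$, summing over clients and segments gives $\mathbb EM_T=O(\Gamma C_\rho\log T/\rho)$.

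**Communication Cost.** Segment $s$ of client $i$ accounts for $O(x_{i,s}\Gamma\log T)$ expected uploads. The total bound follows from $x_{i,s}\le2^sN/(\rho T)$. The per-client bound follows from $x_{i,s}\le1/\rho$, since a client has $O(\log T)$ segments. A client receives at most $J$ model updates in each segment.

**Regret.** Ranks are distinct, so at most $2^v$ clients have $\lfloor\log_2\mathrm{rk}_i\rfloor=v$. At most $T/2^s$ clients reach segment $s$. Every cohort therefore satisfies the hypotheses of Theorem 3, with $nm/x=\rho T$. There are $O(\log^2T)$ cohorts, and together they incur expected regret $O(\sqrt{\rho KT\Gamma}\log^6T)$.

Now consider one of the $\rho$ clients that learn alone, in a segment of length at most $n=2^s$. The argument for Lemma 12(c) applies to the whole segment, with $\mu$ uniform and $W_S\ge1/|\mathcal F|$. By Lemma 8, the segment's total prediction error is at most $16(\log|\mathcal F|+\ell)$ with probability at least $1-\delta$.

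Lemma 10 with $\mathcal L=\{1\}$ and $\gamma=\sqrt{Kn/\Gamma}$ then bounds the segment's expected regret by $O(\sqrt{Kn\Gamma})$. Summing over segments gives $O(\sqrt{KT_i\Gamma})$. By Cauchy–Schwarz, these $\rho$ clients incur $O(\sqrt{\rho KT\Gamma})$ in total. ∎

## Appendix E. Proof of Theorem 6

**Construction.** The models are $f_0,\dots,f_D$, and the contexts are $0,\dots,D$. In context $0$, both arms pay exactly $\frac12$. In context $j\ge1$, the safe arm pays exactly $\frac12$. The risky arm is Bernoulli with mean $\frac23$ under $f_j$ and mean $\frac13$ under every other model.

There are $D$ blocks, and each gives every client $D$ rounds in round-robin order. In block $j$, a client sees context $j$ until it pulls the risky arm once. It then sees context $0$ for the rest of the block. Rounds after the last block use context $0$.

Let $R$ be the protocol's largest expected regret over the models. Under $f_0$, let $u_j$ and $v_j$ be the expected numbers of uploads and risky pulls in block $j$. Each risky pull costs $\frac16$ under $f_0$, so $\sum_jv_j\le6R$.

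**One Block.** Let $\omega$ consist of the history before block $j$ and all of the protocol's random bits. It has the same law under $f_0$ and $f_j$. Draw in advance the bit $Y_i$ that client $i$ would receive from its risky pull.

Consider the hypothetical run of the block in which no upload reaches the server. In that run, $\omega$ determines which clients pull the risky arm, and $(\omega,Y_i)$ determines whether client $i$ attempts an upload. The real run agrees with it until the first attempt.

Call $\omega$ *mute* if no client $i$ attempts an upload for either value of $Y_i$. If $\omega$ is not mute, an upload occurs with conditional probability at least $\frac13$ under $f_0$. Hence $\Pr(\text{mute})\ge1-3u_j$.

For mute $\omega$, the same clients pull the risky arm under $f_0$ and $f_j$. Each client that does not pull it loses $D/6$ under $f_j$. Therefore
$$R\ge\frac D6\big(N(1-3u_j)-v_j\big).$$

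**Averaging.** Averaging over $j$ and using $\sum_jv_j\le6R$ gives
$$2R\ge\frac{ND}6-\frac N2\sum_ju_j.$$
If $\sum_ju_j<D/6$, then $R\ge ND/24$. ∎

## Appendix F. Notation Table

| Notation | Meaning |
|---|---|
| $N$, $T$ | numbers of clients and rounds |
| $K$, $\Gamma$ | decision-estimation bound; $\log(\lvert\mathcal F\rvert T)$ |
| $\rho$, $C_\rho$ | trade-off parameter; sum of the costs capped at $c_{(\rho)}$ |
| $m$, $n$, $x$ | bounds on cohort size and rounds per member; participation rate |
| $J$, $b$, $\mathcal L$, $L$ | epoch limit, shift length, set of positive levels, and its size |
| $\mu$, $\hat f$ | the server's distribution on models and its median |
| $\Lambda_S$, $B_S$ | square-root likelihood of the rounds $S$; models rejected on $S$ |
| $\delta$, $\ell$ | $T^{-6}$ and $6\log T$ |
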